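# Which Trees Fit in Hyperbolic Space, and with How Many Bits?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic space is used in ML to embed trees because its volume grows quickly, and the price is numerical precision. We determine what this trade can achieve for each individual tree. For every fixed dimension $d\ge2$ and every nonpositive curvature, the optimal distortion of a weighted tree is polynomially equivalent to the best constant in one packing inequality. The proof is an algorithm: if distortion $c$ is possible, it achieves $(2c)^{O(1)}$, with no dependence on the size, degree or edge lengths of the tree. The number of bits it uses is optimal up to the same factor. At curvature zero we obtain a sharp embedding theorem: a subset of a tree embeds bi-Lipschitzly in $\mathbb R^d$ if and only if its Assouad dimension is less than $d$. Finally, we show that for unweighted trees, tempering the hyperbolic distance never saves more than a factor polynomial in the distortion.

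## 1 Introduction

Every finite tree embeds almost isometrically in the hyperbolic plane once its edges are made long enough [22]. Long edges push points towards the boundary of the Poincaré disk, where machine numbers cannot represent them [17, 21]. Precision therefore limits the usable scale, or equivalently the usable curvature. In some applications the scale is imposed. Nock, Amid, Nielsen, Soen and Warmuth [18] embed decision trees so that hyperbolic distances are classification confidences. They propose a tempered distance to move between hyperbolic and Euclidean encoding costs. Their embedding algorithm is a heuristic, and they ask for one with guarantees.

These issues lead to one question: *given a tree, a dimension and a curvature, how well can the tree be embedded?*

**Our first contribution** answers it up to polynomial factors. Let $N(b,r)$ be the largest number of vertices at mutual distance at least $r$ in a ball of radius $b$ around a vertex. The optimal distortion in dimension $d\geq 2$ and curvature $-\kappa^2$ is polynomially equivalent to the least $K\ge2$ such that

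$$N(b,r)\le K\,(b/r)^{d-1/K}\exp(K\kappa b)\qquad\text{for all }0<r\le b. \tag{1}$$

Packing is thus the only obstruction, even in the plane, where branches cannot cross.

**Our second contribution** is the Euclidean case $\kappa=0$. Doubling trees were known to embed in some finite dimension [9]. We find the exact dimension. We also obtain what is, to our knowledge, the first algorithm for weighted trees in $\mathbb R^d$, $d\ge 2$, whose guarantee depends only on the optimum.

**Our third contribution** concerns encoding. We determine the number of bits each tree needs in the Poincaré ball, up to factors polynomial in the distortion. We then show that the tempered distances of [18] do not improve on it for unweighted trees.

The main body states the results and outlines the construction. Complete proofs are in the Appendix.

## 2 Related work

Sala, De Sa, Gu and Ré [21] show that Sarkar's construction [22] uses a number of bits proportional to the longest path, and that some trees require this. Van Spengler and Mettes [23] improve its implementation. Recent existence theorems take the curvature or the scale to be large enough [19, 20]. None of these results compares an embedding with the best one for the same tree at a prescribed curvature.

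In Euclidean space of fixed dimension, worst-case bounds for trees are polynomial in the number of vertices [1, 7]. Guarantees relative to the optimum are known for ultrametrics, a special class of tree metrics: Bădoiu, Chuzhoy, Indyk and Sidiropoulos [2] achieve distortion polynomial in the optimum. For general metrics and $d\ge3$, no such guarantee exists unless P = NP [16].

Gupta, Krauthgamer and Lee [9] embed doubling trees with bounded distortion, in a dimension that depends on the doubling constant. See [12] for another proof and [4] for quasiconformal trees. The sharp threshold in terms of Assouad dimension is known for ultrametrics [13, 15], and for quasicircles in the plane [11].

We borrow several ideas. Nested boxes separated by thin corridors are used for ultrametrics in [2]. Lemma C adapts the tails of Gupta and Talwar [10]. Lemma A combines the fact that cycles embed badly in trees [24] with the link between porosity and dimension [14]. Shrinking boxes towards the ideal boundary is standard, as in [3]. The new difficulty is that a tree, unlike an ultrametric, contains paths. They must join the boxes without crossing, carry subtrees at all scales, and keep a bounded stretch throughout the recursion.

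## 3 The growth constant and an embedding theorem

We fix $d\ge2$. The letter $C$ denotes positive constants depending only on $d$, which may change from line to line. Let $T$ be a tree with $n\ge2$ vertices and positive edge lengths. Let $\rho$ be its metric, $\Delta$ its diameter, and $\Phi$ the ratio of $\Delta$ to the shortest edge length.

For $\kappa\ge0$, let $\mathbb H^d_\kappa$ be the simply connected space of curvature $-\kappa^2$. Thus $\mathbb H^d_0=\mathbb R^d$. We write $\mathbb H^d$ and $d_{\mathbb H}$ for the space and distance with $\kappa=1$.

**Definition 1.** The *growth constant* $K_{d,\kappa}(T)$ is the least $K\ge2$ satisfying (1). The *embedding constant* $c_{d,\kappa}(T)$ is the least $c\ge1$ for which some map $f$ from the vertices to $\mathbb H^d_\kappa$ satisfies
$$\rho(u,v)/c\le \operatorname{dist}(f(u),f(v))\le c\,\rho(u,v)\qquad\text{for all }u,v.$$

We allow no rescaling here, since rescaling changes the curvature. For $\kappa=0$, the usual optimal distortion is $c_{d,0}(T)^2$.

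**Theorem 2.** *For every $T$ and every $\kappa\ge0$,*
$$K_{d,\kappa}(T)\le\big(2c_{d,\kappa}(T)\big)^{C}\qquad\text{and}\qquad c_{d,\kappa}(T)\le K_{d,\kappa}(T)^{C}.$$
*For rational data, an embedding attaining the second bound can be computed in time polynomial in the input length and $\kappa\Delta$.*

(Proof in the Appendix, Sections I–V.) The dependence on $\kappa\Delta$ reflects the length of the output coordinates.

A plain volume comparison would give the exponent $d$ in (1). The gap $1/K$ appears because the image of a tree must leave holes at every scale. Theorem 2 says that any such gap is enough.

The *Assouad dimension* of a metric space is the infimum of the $s$ for which $N(b,r)=O((b/r)^s)$ uniformly in $r\le b$. A *real tree* is a geodesic space in which any two points are joined by a unique arc.

**Corollary 3.** *Let $X$ be any subset of a real tree.*

1. *$X$ embeds bi-Lipschitzly in $\mathbb R^d$ if and only if its Assouad dimension is less than $d$.*
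2. *$X$ embeds bi-Lipschitzly in $\mathbb H^d$ if and only if it satisfies (1) with $\kappa=1$ and some finite $K$.*

(Proof in the Appendix, Section V.)

**Model embedding.** In a monotonic decision tree [18], give each arc the increase in absolute confidence as its length. If the root has positive confidence, add a vertex of confidence zero above it. Confidences are then tree distances to a vertex that we can place at the centre of the disk. Theorem 2, with $d=2$ and $\kappa=1$, preserves these and all other distances up to a polynomial in the best possible factor.

## 4 Encoding in the Poincaré ball and its t-self

The *t-self* of the Poincaré ball [18] carries the tempered distance
$$d^{(t)}=\frac{\exp((1-t)d_{\mathbb H})-1}{1-t}\quad(t\neq1),\qquad d^{(1)}=d_{\mathbb H}.$$

**Definition 4.** A *$k$-bit encoding*, $k\ge1$, maps the vertices to points of $2^{-k}\mathbb Z^d$ in the open unit ball. It has *distortion $c$ in the t-self* if $\lambda\rho\le d^{(t)}\le c\lambda\rho$ on all pairs, for some $\lambda>0$. When $t$ is not mentioned, $t=1$.

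**Theorem 5.**

1. *If $K=K_{d,\kappa}(T)$, then $T$ has an encoding of distortion $K^C$ with at most $K^C(1+\kappa\Delta)+C\log\Phi$ bits.*
2. *If $T$ has a $k$-bit encoding of distortion $c$, then $K_{d,k/\Delta}(T)\le(2c)^C$ and $\log\Phi\le C(k+\log c)$.*

*Consequently, whenever a $k$-bit encoding of distortion $c$ exists, one with $(2c)^Ck$ bits and distortion $(2c)^C$ can be computed in time polynomial in the input length and $k$.*

(Proof in the Appendix, Section VI.) For example, unweighted trees with $N(b,r)=O((b/r)^{1.99})$ have bounded distortion in the disk with $O(\log n)$ bits. The bound of [21] for these trees is polynomial in $n$.

**Theorem 6.** *Suppose that all edges have length one and $t\in\mathbb R$, or that the lengths are arbitrary and $t\in[0,1/2]\cup[1,\infty)$. If $T$ has a $k$-bit encoding of distortion $c$ in the t-self, then it has an untempered encoding in the same dimension with $(2c)^Ck$ bits and distortion $(2c)^C$. The constant $C$ does not depend on $t$.*

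(Proof in the Appendix, Section VI.) For $t<1$, tempering makes the range of representable distances exponentially larger [18]. Theorem 6 shows that this range does not make the tree metric substantially cheaper to encode. It does not affect the use of tempering in [18] to display distances to the origin.

## 5 Outline of the construction

We cut the tree into pieces and give each piece a box. Within a piece of size $r$, we cut again into pieces of size about $r/L$, joined by much shorter paths that we call *wires*. Here $L$ is polynomial in $K$.

**Space.** Each box has volume proportional to an explicit mass of its piece. Because of the gap in (1), the small boxes leave a fraction of order $1/K$ of the large box empty. We pack them along a folded ribbon and route the wires through thin corridors. Losing a constant factor of volume at each step would force $L$ to be exponential in $K$.

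**Stretch.** A wire is stretched by a factor polynomial in $L$, and this happens only once. Afterwards it stays fixed, and the recursion draws only the subtrees hanging from it. We choose wires at places where these subtrees are small enough to fit in the corridors.

**Curvature.** At large scales we stack boxes in the half-space model, shrinking them by a factor $L$ in each generation.

## 6 Discussion and conclusion

In fixed dimension, inequality (1) governs the distortion of a tree at every curvature, and together with $\Phi$ it governs the number of bits. The construction is not yet practical: its exponents depend on $d$, and we have not optimized them. It does not address distortion $1+\varepsilon$, and it preserves confidences only as accurately as other distances. We also leave open the effect of tempering on weighted trees outside the range of Theorem 6.

# Appendix

Auxiliary statements are numbered with letters.

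- I. Packing bounds
- II. From vertices to a continuous tree
- III. Cells and their subdivision
- IV. Drawing a subdivision
- V. Proofs of Theorem 2 and Corollary 3
- VI. Proofs of Theorems 5 and 6

A set is *$r$-separated* if its distinct points are at distance at least $r$. We use the standard distance formulas of $\mathbb H^d$ [6] and two elementary facts. A unit ball of $\mathbb H^d$ embeds in $\mathbb R^d$ with distortion 2. A ball of radius $R$ contains at most $Ce^{(d-1)R}$ points of a 1-separated set.

## I Packing bounds

**Lemma A.** *Let $E$ be a finite $r$-separated subset of a tree, of diameter at most $2b$, where $r\le b$. Suppose a map $f$ on $E$ satisfies $\lambda\rho\le\operatorname{dist}\le c\lambda\rho$. If its target is $\mathbb R^d$, then*
$$|E|\le(2c)^C(b/r)^{d-\theta},\qquad \theta=(2c)^{-C}.$$
*If its target is $\mathbb H^d$, the same bound holds with an extra factor $\exp(Cc\lambda b)$.*

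*Proof.* For $\mathbb R^d$, scale so that $\lambda=1$. Let $m$ be the least integer greater than $8c\sqrt d$. Divide a half-open cube of side $a$ into $m^d$ equal cubes. We claim that one of them misses $f(E)$.

Otherwise, pick a point of $E$ for each cube on the boundary ring of one $m\times m$ layer. Consecutive points have tree distance at most $\epsilon=2\sqrt d\,a/m$. Points on opposite sides of the ring have tree distance at least $a/(2c)$.

Let $x_1,\dots,x_4$ be the corner points in order. Either the paths $[x_1,x_2]$ and $[x_3,x_4]$ meet, or the bridge between them lies on both $[x_2,x_3]$ and $[x_4,x_1]$. Every point of the path between two adjacent corners is within $\epsilon$ of a point picked on that side. Hence $a/(2c)\le2\epsilon$, contrary to the choice of $m$.

Now put $f(E)$ in a cube of side $3cb$. Subdivide it $i$ times, where $i$ is least with $3cb\sqrt d\,m^{-i}<r$. Each final cube contains at most one point. With $\theta=m^{-d-1}$,
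$$|E|\le(m^d-1)^i\le m^{i(d-\theta)}\le(3c\sqrt d\,m\,b/r)^{d-\theta}.$$

For $\mathbb H^d$, cover $f(E)$ by $C\exp(2dc\lambda b)$ unit balls. Apply the Euclidean bound, with distortion $2c$, in each. ∎

**Lemma B.** *An $S$-separated subset of $\mathbb H^d$ of diameter at most $B$, where $B\ge S>0$, has at most $C(B/S)^de^{(d-1)(B-S)/2}$ points.*

*Proof.* Let $x,y$ realize the diameter $B'$, and let $o$ be their midpoint. For $z$ in the set,
$$\cosh d_{\mathbb H}(o,z)=\frac{\cosh d_{\mathbb H}(x,z)+\cosh d_{\mathbb H}(y,z)}{2\cosh(B'/2)}\le2\cosh(B'/2).$$
So the set lies within $B/2+2$ of $o$.

If $S\ge1$, move each point a distance $(S-1)/2$ towards $o$, stopping at $o$. The new points are 1-separated and lie within $(B-S)/2+3$ of $o$, which gives the bound. If $S<1$, cover the set by $Ce^{(d-1)B/2}$ unit balls. Each contains at most $C(B/S)^d$ of the points. ∎

## II From vertices to a continuous tree

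A *continuous tree* is a finite tree whose edges are real intervals. Its packing numbers count all points, including those inside edges. Simply filling in the edges of $T$ can destroy (1), so we first reattach them.

**Lemma C.** *Suppose $T$ satisfies $N(b,r)\le K(b/r)^{d-1/K}e^{b}$ for all $r\le b$, with $K\ge2$. Then its vertices lie in a continuous tree $Y$ with $\rho/2\le\rho_Y\le K^C\rho$ and*
$$N_Y(b,r)\le K^C(b/r)^{d-1/K}\qquad(0<r\le b\le1).$$

*Proof.* **Construction.** Root $T$. Choose nested vertex sets $X_0\subset X_{-1}\subset\cdots$, with $X_i$ maximal $2^i$-separated. To each vertex $x$ attach a *tail* of length $2^i$, where $i\le0$ is largest with $x\in X_i$.

Consider an edge of length $\ell$ from a parent $u$ to a child $v$. Take the largest $i\le0$ with $2^i\le\ell/4$, and a vertex $u'\in X_i$ within $2^i$ of $u$. Replace the edge by a segment of length $\ell$ starting at $v$, whose other end is attached as follows.

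- If $\ell<8$, attach it to the tail of $u'$ at distance $2^i$ from $u'$. We call this segment *short*. Here $2^i>\ell/8$.
- If $\ell\ge8$, then $u'\in X_0$. Sort all such edges assigned to $u'$ by length. Give the $m$-th one a binary prefix codeword of length $2\lfloor\log_2m\rfloor+1$ [5]. Root the code tree, with unit edges, at the tip of the tail of $u'$, and attach each segment to its leaf. We call the code tree with these segments a *tower*.

The path between the children of two distinct edges contains one of those edges. So the children of edges of length at least $\sigma$ are $\sigma$-separated. In the second case this gives $m\le N(\ell+1,1)$, so the codeword has length at most $G\ell$ with $G=CK$.

**Distances.** Put $\Lambda=2(G+2)$. The path from $u$ to $u'$ in $T$ has length at most $\ell/4$. By induction on edge length, $u$ and $v$ are connected in $Y$, and
$$\rho_Y(u,v)\le\Lambda\ell/4+(G+2)\ell\le\Lambda\ell.$$
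Contracting the tails and code trees leaves a connected graph with $n$ vertices and $n-1$ edges, so $Y$ is a tree. Since $\rho(u',v)\le2\ell$, we also have $\rho\le2\rho_Y$.

**Packing.** Put $s=d-1/K\ge3/2$. Consider an $r$-separated set in a ball of $Y$ with centre $z$ and radius $b\le1$.

If two or more towers meet the ball, each has a point of attachment to the rest of $Y$ in the ball. That point is the tip of the tail of a vertex in $X_0$, or the child of an edge of length at least 8. Both families of vertices are 1-separated in $T$, so at most $CK$ towers meet the ball. A tower has degree at most 3 and edges of length at least 1, so it contributes at most $Cb/r$ points.

Each tail or short segment has a *base*, namely $x$ or $v$ above. Define a function $\chi$ on $Y$ as the distance to the base on tails, as 1 on code trees, and by linear interpolation on segments. It is 1-Lipschitz and at most 1. At distance $a$ from the base of a tail or short segment, $a/8\le\chi\le a$.

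Put $M=\max(\chi(z),b)$. Every tail or short segment meeting the ball therefore has length at least $\chi(z)-b$, and its base is within $17M$ of $z$. Within each of the two kinds, those of length at least $\sigma$ have $\sigma$-separated bases in $T$. For $\sigma\le M$, there are thus at most $CK(M/\sigma)^s$ of them.

If $\chi(z)>2b$, all have length at least $M/2$, and together they contribute at most $CKb/r$ points. Otherwise $M\le2b$, and we group them by length.

- Lengths at least $b$ contribute at most $CKb/r$ points.
- Lengths in $[\sigma,2\sigma)$, for dyadic $\sigma\in[r/8,b]$, contribute at most $CK(b/\sigma)^s\sigma/r$. These bounds sum to at most $CK(b/r)^s$.
- For lengths below $r/4$, replace each point by its base. These bases are $r/(2\Lambda)$-separated in $T$, so there are at most $CK(\Lambda b/r)^s$. ∎

## III Cells and their subdivision

Until the end of Proposition H, $Y$ is a rooted continuous tree with metric $\rho$ such that, for some $K\ge 2$,
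$$N_Y(b,r)\le K(b/r)^{d-\theta}\quad(0<r\le b\le1),\qquad\theta=1/K. \tag{2}$$
Let $P,W,L$ be, in turn, the least powers of two with
$$P>6^dK,\qquad W\ge8\cdot24^dK^3,\qquad L\ge100\,dKPW.$$
Then $L\le K^C$. Set
$$q=d+6,\qquad V=L^{qd+2},\qquad s=d-\theta/2,\qquad r_j=L^{-j-1}\quad(j\ge0).$$

"Below" means further from the root along a path. A *branch* at $z$ consists of $z$ and one component of the points strictly below $z$. Its *depth* is its largest distance from $z$. Let $D(z)$ be the largest depth of a branch at $z$, with $D=0$ at leaves.

A *$j$-stub* is a downward path of length $r_{j+q}/P$ such that every branch leaving it, except at its lower end, has depth less than $r_{j+q}$. The *mass* of a set $E$ at level $j$ is the length integral
$$\mu_j(E)=2^{d+1}K\,r_j^{-s}\int_E\min(D(z),r_j)^{s-1}\,dz.$$

**Lemma D.** *Let $r=r_j$, and let $B$ be a ball of radius $5r$.*

1. *For $\sigma\le r$, a family of branches of depth at least $\sigma$, attached in $B$ and with none containing another, has fewer than $P(r/\sigma)^d$ members.*
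2. *Every downward path of length $r_{j+q}$ contains a $j$-stub.*
3. *$\mu_j(B)\le W/2$.*

*Proof.* (1) Pick a point at depth $\sigma$ in each branch. These points are $\sigma$-separated and lie in a ball of radius $6r$.

(2) By part 1 at level $j+q$, fewer than $P$ branches of depth at least $r_{j+q}$ leave the path above its lower end. Divide the path into $P$ equal parts, each without its lower end. One part contains no attachment point of these branches.

(3) Fix $\sigma\le r$. Consider the points of $B$ with $D\ge\sigma$ whose distance from the root has a given residue modulo $\sigma$. Move each one down by $\sigma$. The resulting points are distinct and $\sigma$-separated. Integrating over the residue, $B\cap\{D\ge\sigma\}$ has length at most $\sigma K(6r/\sigma)^{d-\theta}$.

Sum over the ranges $2^{-i-1}r<\min(D,r)\le2^{-i}r$. The integral defining $\mu_j(B)$ is at most
$$\tfrac12\,12^dKr^s\sum_{i\ge0}2^{-i\theta/2}\le2\cdot12^dK^2r^s.\qquad∎$$

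**Cells.** A *piece* is given by a point $o$, its *top*, and finitely many *lower ports* strictly below $o$, none below another. It consists of $o$ and all points below $o$ that are not strictly below a lower port. The top and the lower ports are its *ports*.

A *cell of level $j$*, with $r=r_j$, is a piece $\mathcal C$ with the following data.

- **(C1)** A *spine* $I$. It is either $\{o\}$, or a path from $o$ to a lower port, called the *end*, with length in $[r/V,r]$. Every point of $\mathcal C$ is within $4r$ of $I$.
- **(C2)** The other lower ports are called *exits*. Each exit $p$ has $D(p)\ge r$ and is the lower end of a $j$-stub contained in $\mathcal C\setminus I$.
- **(C3)** An integer *width* $w$ with $\max(1,\mu_j(\mathcal C))\le w\le W$. If the spine is nontrivial, $w=W$.
- **(C4)** An order of the branches at each point, with the continuation of the spine last. The exits are numbered in the resulting depth-first order.

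A cell has diameter at most $9r$. By Lemma D, it has fewer than $P$ exits, and $w=W$ is always admissible.

The paths to two exits cannot diverge on the stub of either exit, because $D\ge r$ at both. So the stubs are disjoint, and the path from an exit to any other port contains that exit's stub. Together with (C1), this gives
$$\text{distinct ports of a cell of level }j\text{ are at distance at least }r_j/V. \tag{3}$$

**Subdivision.** Let $\mathcal C$ have level $j$. Put $r=r_j$, $r'=r/L$ and $h(z)=\rho(z,I)$. Let
$$S=\{z\in\mathcal C\setminus I: D(z)\ge r'\}.$$
This forest contains the stubs of the exits, which we call *old*. By Lemma D it has fewer than $PL^d$ leaves, and hence fewer than $PL^d$ branch points.

For $i=1,\dots,2L$, divide $[(2i-1)r',2ir']$ into $L^{q-1}$ closed intervals of length $r_{j+q}$. The $h$-values of a leaf, a branch point or an old stub meet at most two of them. Choose an interval that avoids all these values, and call it the $i$-th *window*.

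The part of $S$ with $h$ in a window consists of fewer than $PL^d$ disjoint paths, each crossing the whole window. Choose a *new* $j$-stub in each path. The old and new stubs are pairwise disjoint, and there are at most $2PL^{d+1}+P\le L^{d+2}$ of them.

The upper half of each stub has length at least $r_{j+q+1}$, so it contains a $(j+1)$-stub. Let $p'$ be the lower end of this smaller stub, and $p$ the lower end of the original one. We call $[p',p]$ a *wire*. Its length lies between $r_{j+q}/(2P)$ and $r_{j+q}$. Its side branches have depth less than $r_{j+q}$, so they contain no other stub.

Cut $\mathcal C$ at both ends of every wire. If the spine is nontrivial, also cut it into $L$ equal parts. Apart from the wires with their side branches, this leaves two kinds of pieces.

- **Base cells** contain a part of $I$, which becomes their spine. There are $L$ of them, or one if $I=\{o\}$. They get width $W$.
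- **Inner cells** have the lower end of a new wire as their top, and a trivial spine. Each gets a positive integer width between $\mu_{j+1}$ and $\mu_{j+1}+2$, where $\mu_{j+1}$ is its mass.

Both kinds inherit the order of branches. Their exits are the upper ends of wires.

**Lemma E.** *Base and inner cells are cells of level $j+1$. The widths of the inner cells sum to at most $w(L-2W)^d$.*

*Proof.* Every path in $S$ crossing a window is cut. So the points of $S$ in a base or inner cell are within $3r'$ of its spine. Every other point is within $r'$ of its nearest ancestor in $S\cup I$. This proves (C1).

Every exit lies in $S$. Its $(j+1)$-stub contains no other cut point, since the stubs are disjoint from each other and from $I$. This proves (C2). Lemma D gives (C3), and (C4) is inherited.

From the top of an inner cell, follow a deepest path for a length $r'/2$. Along it, $D\ge r'/2$. It does not reach the next window, so it stays in the cell unless it meets an old wire. Hence all but at most $P$ inner cells have mass at least $2K$. The width of such a cell is at most $1+\theta$ times its mass.

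The masses of the inner cells sum to at most $\mu_{j+1}(\mathcal C)\le L^s\mu_j(\mathcal C)\le L^sw$. Since $\log L\ge4$, we have $(1+\theta)L^{-\theta/2}\le e^{-\theta}\le1-\theta/2$. The widths therefore sum to at most
$$(1-\theta/2)wL^d+PW\le(1-\theta/4)wL^d\le w(L-2W)^d.\qquad∎$$

## IV Drawing a subdivision

A cell $\mathcal C$ of level $j$ and width $w$ is drawn in a *box* $Q(\mathcal C)$. With $r=r_j$, the box is an axis-parallel isometric copy of
$$[0,wr]\times[0,r]\times[-8r/L,\ r-8r/L]^{d-2}.$$
Each port $p$ has a *mark* and a *contact zone* $Z(\mathcal C,p)$ on the boundary of the box. Coordinates $3,\dots,d$ of every mark are zero.

| Port | Mark $(x_1,x_2)$ | Contact zone |
|---|---|---|
| top | $(0,0)$ | the face $x_1=0$, together with the face $x_2=0$ if the spine is trivial |
| end | $(wr,0)$ | the face $x_1=wr$ |
| $i$-th exit | $(ir/(2P),\,r)$ | points of the face $x_2=r$ with $x_1$ within $r/(8P)$ of the mark |

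We need one routing fact.

**Lemma F.** *Consider a rectangle in $\mathbb Z^2$ with sides longer than $2M$. Take a noncrossing matching of at most $M$ pairs of boundary lattice points, all further than $M$ from the corners. The pairs can be joined by disjoint simple lattice paths that meet the boundary only at their ends, and perpendicularly.*

*Proof.* Cut the boundary at a corner. The pairs then span arcs that are nested or disjoint. Give them distinct depths in $\{1,\dots,M\}$, with enclosing arcs deeper. For each pair, go inwards to its depth, follow the inner parallel rectangle along its arc, and go out. Two paths could meet only if an end of the deeper one lay on the arc of the shallower one. The choice of depths excludes this. ∎

**Lemma G.** *The wires of $\mathcal C$, with their side branches, can be cut into cells of level $j+q$. Call these cells, the base cells and the inner cells the children of $\mathcal C$. Their boxes can be placed in $Q(\mathcal C)$ so that:*

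1. *Every port has the same mark in all the children containing it, and in $\mathcal C$ if it is a port of $\mathcal C$.*
2. *The boxes of two children meet only if the children share a port. They then meet only inside both contact zones of that port.*
3. *A child whose box meets $Z(\mathcal C,p)$ has $p$ as a port, and the intersection lies in the child's contact zone for $p$.*
4. *In the coordinates of $Q(\mathcal C)$, the corners and marks of a child of level $i$ lie in $r_{i+1}\mathbb Z^d$.*

*Proof.* Take $r_{j+1}$ as the unit of length, so that
$$Q(\mathcal C)=[0,wL]\times[0,L]\times[-8,L-8]^{d-2}.$$
Put $\eta=1/L$ and $\gamma=L^{-d-4}$. In these units, $r_{j+q}$ equals $\gamma/L$.

We draw the wires in the lattice $\gamma\mathbb Z^d$, through a sequence of rectangles parallel to the $(x_1,x_2)$-plane. There are at most $L^{d+2}$ wires. So Lemma F applies to any lattice rectangle with sides at least $\eta$, provided the terminals are further than $\eta^2$ from its corners. Where wires pass between two rectangles, we choose any such terminals on the common side, in the required order.

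*Step 1: base cells.* Put the base boxes side by side along the $x_1$-axis, starting at the origin, with the orientation of $Q(\mathcal C)$. If the spine is nontrivial, they fill the length $wL=WL$ exactly.

List the wires leaving the base cells, from left to right. By (C4), the list is in depth-first order. Repeatedly choose a listed wire that leads to an inner cell, and replace it by the wires leaving that cell, in order. This processes every inner cell and preserves depth-first order. The final list consists of the old wires, in the order of the exits of $\mathcal C$.

*Step 2: one slot for each inner cell.* For a cell of width $w'$, take the *slot* $[-\eta,w'+\eta]\times[-\eta,1+\eta]$. The box of the cell meets it in $[0,w']\times[0,1]$. The rest consists of a full-height column on each side, and corridors above and below the box.

The listed wires enter from the left, in order from top to bottom. In the left column, send the chosen wire to the mark $(0,0)$, earlier wires to the upper corridor, and later wires to the lower corridor. The wires leaving the exits enter the upper corridor and pass below the earlier wires. The right column collects the updated list. All four matchings are noncrossing, so Lemma F draws them.

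*Step 3: rows.* Let $m$ be the largest even integer with $m(1+2\eta)\le L-10$. Then $m\ge L-14$. For $(i_2,\dots,i_d)\in\{0,\dots,m-1\}^{d-1}$, define a *row* by
$$4\le x_1\le wL-4,\qquad i_2\le\frac{x_2-4}{1+2\eta}\le i_2+1,\qquad x_l=i_l(1+2\eta)\quad(l\ge3).$$
Visit the layers $i_2=0,\dots,m-1$ in order. In even layers, follow a fixed Hamiltonian path of the grid $\{0,\dots,m-1\}^{d-2}$ starting at the origin. In odd layers, follow it backwards. For $d=2$, each layer is a single row. Traverse the rows alternately to the right and to the left. The first and last rows lie in the plane $\Pi=\{x_3=\dots=x_d=0\}$, and the last row finishes on the left.

Insert the slots in the order of Step 1, moving to the next row when a slot does not fit. Each abandoned row holds slots of total length at least $wL-W-9$. By Lemma E, the total length of all slots is at most
$$(1+2\eta)\,w(L-2W)^d<(L-14)^{d-1}(wL-W-9).$$
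So all slots fit. Wires run straight through unused parts of rows. The inner boxes are disjoint from each other, from the base boxes, from other rows, and from the boundary of $Q(\mathcal C)$.

*Step 4: turns.* Join consecutive coplanar rows by a nested matching, in a rectangle of width 1 adjacent to both row ends. If consecutive rows differ in a coordinate $l\ge3$, continue each wire by $1/2$, move along axis $l$ to the next row's plane, and return by $1/2$. Each row end is used once, so different turns are disjoint. Reflect each slot and its box in $x_1$, $x_2$ or both, as needed to match the direction and order of the arriving wires.

In $\Pi$, bring the initial list to the first row through $[0,wL]\times[1,4]$ and then $[3,4]\times[4,5+2\eta]$. Put $y=4+m(1+2\eta)$. Bring the final list to the exit marks through $[3,4]\times[y-1-2\eta,y]$ and then $[0,wL]\times[y,L]$.

We must check the order of this last matching. View the wires in the $(x_1,x_2)$-plane, from left to right in their direction of travel. Planar turns preserve this order, and the other turns reverse it. The number of the latter is the same in each of the $m$ layers, so their total is even. The wires therefore arrive in the order of the exits.

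The wires are now disjoint simple lattice paths. They touch the base boxes, the inner boxes and the boundary of $Q(\mathcal C)$ only at their ends. They leave or reach an exit mark along the second axis of its box, and reach a top mark along the first axis.

*Step 5: wire cells.* Divide each lattice edge of a drawn wire into $L/W$ equal parts. This number is even, and each part has length $Wr_{j+q}$. Divide the wire in the tree into the same total number of equal parts. Each part, with its side branches, becomes a cell of level $j+q$ and width $W$. Its spine is that part, and it has no exits. Order its branches with the spine last.

The box $Q(\mathcal C)$ has at most $L^{qd}$ lattice points, so a wire has at most $L^{qd+1}$ parts. Each spine therefore has length at least $r_{j+q}/(2PL^{qd+1})\ge r_{j+q}/V$. Thus (C1)–(C4) hold.

Place the box of a wire cell with its top and end marks at the ends of the corresponding drawn part. Look at the nearer endpoint of its lattice edge. If the wire turns there, point the second axis of the box opposite to the other lattice edge at that endpoint. Otherwise, choose any perpendicular coordinate direction.

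*Step 6: verification.* Properties 1 and 4 hold by construction.

A wire box extends at most $\gamma/L$ from its lattice edge, and only in perpendicular directions. Disjoint lattice edges and lattice boxes are at least $\gamma$ apart in some coordinate. So wire boxes can have contacts only along one wire or at its ends.

On a straight portion, only consecutive boxes meet, and they meet in the faces perpendicular to the wire. At a turn, choose coordinates so that the wire arrives along the negative first axis and leaves along the positive second axis. The nearby boxes then lie in $\{x_1,x_2\le0\}$ and $\{x_1,x_2\ge0\}$ respectively. Only the two boxes at the turn meet, and they meet in both contact zones. At the end of a wire, only the extreme box touches the face that the wire meets perpendicularly. Consecutive base boxes meet in a common face. This proves property 2.

The only children touching the boundary of $Q(\mathcal C)$ are the base cells and the last cells of old wires. Only the first base box meets $x_1=0$. If the spine is nontrivial, only the last base box meets $x_1=wL$. If it is trivial, only the single base box meets $x_2=0$, and that cell also has a trivial spine. The last box of an old wire meets the boundary in its end face, within $\gamma/L$ of its own mark in each coordinate. This proves property 3. ∎

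## V Proofs of Theorem 2 and Corollary 3

**Proposition H.** *If $Y$ satisfies (2), there is a map $F:Y\to\mathbb H^d$ with*
$$K^{-C}\rho(u,v)\le d_{\mathbb H}(F(u),F(v))\le K^C\rho(u,v).$$

*Proof.* **Initial cells.** Let $o$ be the root. Consider the points below $o$, within $2r_0$ of it, that have $D\ge r_0$. By Lemma D they form a tree, possibly empty, with fewer than $2P$ leaves and branch points in total. Choose a window of length $r_q$ in $[r_0,2r_0]$ avoiding the distances of these points from $o$. Choose a 0-stub in each path of this tree that crosses the window.

The lower ends of these stubs are the exits of a cell of level 0, with top $o$, trivial spine and width $W$. All its points are within $3r_0$ of $o$. Repeat from each exit. This covers $Y$ by finitely many *initial cells*, arranged in generations $g=0,1,\dots$.

Give all initial boxes the same orientation, and scale those of generation $g$ by $L^{-g}$. Put the first top mark at the origin, and every other top mark at the corresponding exit mark of the previous generation. Subdivide each initial cell indefinitely by Lemma G, scaling its whole drawing by $L^{-g}$.

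Use the half-space model $\{x_2<H\}$, where $H=r_0L/(L-1)$. The height $y=H-x_2$ lies in $[HL^{-g-1},HL^{-g}]$ on generation $g$. Distances satisfy
$$2\sinh\frac{d_{\mathbb H}(x,x')}2=\frac{|x-x'|}{\sqrt{yy'}}. \tag{4}$$
Consider two different exits of an initial cell of generation $g$. The boxes of all later generations below these two exits are separated in $x_1$ by at least
$$r_0L^{-g}\Big(\frac1{2P}-\frac W{L-1}\Big)\ge\frac{r_0L^{-g}}{4P}. \tag{5}$$
By (5) and the height ranges, two initial boxes meet only when their cells share a port. As $L\ge8PW$, they then meet inside both contact zones.

**The map.** For $z\in Y$, take an infinite descending chain of cells containing $z$. Let $F(z)$ be the common point of their boxes. Two such chains can differ only if $z$ becomes a port, and then both give its mark. So $F$ is well defined and maps each cell into its box.

**Disjoint cells have disjoint boxes.** Given two disjoint cells, take their ancestors $\mathcal A,\mathcal A'$ that are distinct children of one cell, or distinct initial cells. If these share no port, their boxes are disjoint. Otherwise they share a port $p$, and their boxes meet only in $Z(\mathcal A,p)\cap Z(\mathcal A',p)$. One of the two given cells, say the one in $\mathcal A$, does not contain $p$. By repeated use of Lemma G(3), its box misses $Z(\mathcal A,p)$, and so it misses $Q(\mathcal A')$.

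**Upper bound.** Since $Y$ is geodesic, it suffices to treat distinct $u,v$ in one initial cell, of generation $g$. Write $\delta=\rho(u,v)$. Stop each chain of subdivisions at its first cell with $r_j\le\delta$. These cells have $r_j\ge L^{-q}\delta$.

The path $[u,v]$ crosses each cell it passes through from port to port, except possibly the first and last. By (3), it passes through at most $L^qV+2$ cells. Each of their boxes has diameter at most $(W+d)L^{-g}\delta$. Formula (4) gives $d_{\mathbb H}(F(u),F(v))\le L^C\delta$.

**Lower bound.** Let $u\neq v$ lie in initial cells of generations $g_u$ and $g_v$. Let $g$ be the generation of the last common ancestor of these cells. Put $J=g_u+g_v-2g$, so that $\rho(u,v)\le3r_0(J+2)$. We claim that
$$d_{\mathbb H}(F(u),F(v))\ge(J-2)\log L.$$
If $g_u,g_v>g$, this follows from (4) and (5). Otherwise $J=|g_u-g_v|$, and it follows from $d_{\mathbb H}\ge|\log(y/y')|$. This settles the case $J\ge3$.

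If $J\le2$, put $\delta=\min(\rho(u,v),r_0)$, which is at least $\rho(u,v)/12$. In the chains of $u$ and $v$, take the first cells with $18r_j<\delta$. They are disjoint, so their boxes are disjoint. Both have $r_j\ge L^{-q}\delta/18$.

By Lemma G(4) and induction, a box of level $j$ in generation $g'$ has its corners in $r_{j+g'+1}\mathbb Z^d$. These lattices are nested, so
$$|F(u)-F(v)|\ge L^{-\max(g_u,g_v)-q-1}\,\delta/18.$$
Since $|g_u-g_v|\le2$, formula (4) gives $d_{\mathbb H}(F(u),F(v))\ge L^{-C}\rho(u,v)$. ∎

**Proof of Theorem 2.** For the first inequality, apply Lemma A to an optimal embedding. When $\kappa>0$, first multiply target distances by $\kappa$, which gives $\lambda=\kappa/c$ and distortion $c^2$.

For the second, let $K=K_{d,\kappa}(T)$. If $\kappa>0$, the metric $K\kappa\rho$ satisfies the hypothesis of Lemma C. The resulting tree satisfies (2) with $K^C$ in place of $K$. Apply Proposition H and divide distances by $\kappa$. If $\kappa=0$, apply the same two results to $\epsilon\rho$, with $\epsilon=K^{-C}/\Delta$ so small that the image lies in a unit ball. Map this ball to $\mathbb R^d$ and rescale.

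For the running time, note that $K\le n$ and that $Y$ has polynomial size. One subdivision takes a number of rational operations polynomial in $n$ and $L$. Masses are sums of explicit integrals of powers, and computing them to additive error $1/2$ suffices to choose the widths.

To locate a vertex, follow only the cells leading to it. There are at most $K^C(1+\kappa\Delta)$ initial cells on the way. A number of further levels polynomial in the input length locates its image to a small fraction of the least distance between images. Each step adds polynomially many bits to the coordinates.

We need not know $K$. Try all powers of two up to $2n$, abandon a run if one of the stated bounds fails, and keep the best output. ∎

**Proof of Corollary 3.** Necessity follows from Lemma A applied to finite subsets. For sufficiency we use Gupta's theorem [8]: every finite subset of a tree is within distortion 8 of a weighted tree on that subset alone. So Theorem 2 embeds all finite subsets of $X$ with one constant.

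By (1), bounded subsets of $X$ are totally bounded, so $X$ is separable. Exhaust a countable dense subset by finite sets, and normalize their embeddings to agree at one point. A diagonal subsequence converges to a bi-Lipschitz map on the dense subset, which extends to $X$. ∎

## VI Proofs of Theorems 5 and 6

**Proof of Theorem 5(1).** The growth constant is nonincreasing in $\kappa$, so we may assume $\kappa\ge1/\Delta$. Theorem 2 embeds the metric $\kappa\rho$ in $\mathbb H^d$. Put one vertex at the centre of the Poincaré ball. The image then has radius $R\le K^C\kappa\Delta$ and least distance at least $K^{-C}/\Phi$.

Rounding coordinates towards zero to $k$ bits moves each point by hyperbolic distance at most $Ce^R2^{-k}$. With the stated number of bits, this is less than a quarter of the least distance. ∎

The next lemma, with $t=1$, is Theorem 5(2). Combined with Theorem 5(1) at $\kappa=k/\Delta$, it also gives the last assertion of Theorem 5, and Theorem 6.

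**Lemma I.** *Under the hypotheses of Theorem 6, $K_{d,k/\Delta}(T)\le(2c)^C$ and $\log\Phi\le C(k+\log c)$.*

*Proof.* Put $\kappa=k/\Delta$ and $\alpha=1-t$. An encoded point $x$ has $1-|x|^2\ge4^{-k}$. So nonzero hyperbolic distances lie in $[2^{-k},6k]$. Also $n\le e^{2dk}$.

If $t\ge1$, then $d^{(t)}$ is concave in $d_{\mathbb H}$, and $\Phi\le6ck2^k$. If $0\le t<1$, then $\Phi\le ce^{6k}2^k$. For unit edges, $\Phi\le n$. This proves the bound on $\Phi$.

For the growth constant, put $\alpha_0=\frac12-\frac1{4d}$. When $\alpha>0$, we have $d_{\mathbb H}=\psi(d^{(t)})$, where $\psi(x)=\alpha^{-1}\log(1+\alpha x)$.

*Case 1: $\alpha\le0$.* Here $d^{(t)}\le d_{\mathbb H}$ and $|\alpha|d^{(t)}\le1$. Hence $\lambda\le6\kappa$ and $|\alpha|\lambda\Delta\le1$.

In a ball of radius $b\le\Delta/(4c)$, all pairs satisfy $|\alpha|d^{(t)}\le1/2$, and so $d^{(t)}\le d_{\mathbb H}\le2d^{(t)}$. Lemma A gives (1) for these balls. For larger $b$, we use $N(b,r)\le n\le\exp(8dc\kappa b)$.

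*Case 2: $\alpha\ge\alpha_0$.* Put $b_1=1/(2c\alpha\lambda)$. In a ball of radius $b\le b_1$ we have $d^{(t)}/2\le d_{\mathbb H}\le d^{(t)}$ and $c\lambda b\le C$. Lemma A gives (1) for these balls, without the exponential factor.

For $b_1\le r\le b$, apply Lemma B with $S=\psi(\lambda r)$ and $B=\psi(2c\lambda b)$. These satisfy
$$S\ge\frac1{4c\alpha},\qquad B-S\le\frac1\alpha\log\frac{2cb}r.$$
Therefore
$$N(b,r)\le C\Big(1+4c\log\frac{2cb}r\Big)^d\Big(\frac{2cb}r\Big)^{(d-1)/(2\alpha_0)}\le(2c)^C(b/r)^{d-1/2},$$
because $(d-1)/(2\alpha_0)<d-1/2$. For $r<b_1<b$, use $N(b,r)\le N(b,b_1)N(b_1,r)$.

*Case 3: $0<\alpha<\alpha_0$.* By hypothesis, the edges now have unit length. Let $m$ be the least integer greater than $(24c^3)^{2d}$.

If $\Delta\le4m$, then $N(b,r)=1$ for $b<1$, and $N(b,r)\le n\le\exp(8dm\kappa b)$ for $b\ge1$. If $\alpha\lambda\Delta\le m$, then $d^{(t)}/(1+cm)\le d_{\mathbb H}\le d^{(t)}$ on all pairs. The encoding then has untempered distortion $c(1+cm)$, and Case 1 applies. We show that one of these two conditions must hold.

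Suppose neither does, and take a path $v_0,\dots,v_\Delta$. Move the image of $v_0$ to the centre by an isometry. For $i\ge\Delta/2$, the distance of the image of $v_i$ from the centre lies in $[\psi(\lambda\Delta/2),\psi(c\lambda\Delta)]$. This interval has length at most $\alpha^{-1}\log(2c)$. In the Poincaré ball,
$$\sinh\frac{d_{\mathbb H}(x,x')}2=|x-x'|\,\cosh\frac{d_{\mathbb H}(0,x)}2\,\cosh\frac{d_{\mathbb H}(0,x')}2.$$
On the second half of the path, the product of the last two factors thus varies by a factor of at most $(2c)^{1/\alpha}$.

This half has length at least $\Delta/3$. Split it into at most $m$ steps of length at most $\Delta/m$. The Euclidean triangle inequality gives
$$\sinh\frac{\psi(\lambda\Delta/3)}2\le(2c)^{1/\alpha}\,m\,\sinh\frac{\psi(c\lambda\Delta/m)}2.$$
For $a\ge a'>0$ we have $\sinh a/\sinh a'\ge e^{a-a'}$. Using also $\alpha\lambda\Delta>m$, we obtain
$$\frac m{6c}\le\frac{1+\alpha\lambda\Delta/3}{1+c\alpha\lambda\Delta/m}\le4c^2m^{2\alpha}\le4c^2m^{1-1/(2d)}.$$
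This contradicts the choice of $m$. ∎
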